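# The Identification Horizon in Graphical Time Series Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how far ahead the effect of an intervention can be identified from the Granger–causal graph of a partially observed time series. The models are stationary, of unknown finite order, and have transition densities bounded above and away from zero. For an intervention at one time point, no method reaches more than one lag beyond covariate adjustment. Consequently, whenever the graph allows an effect at all, the back–door criterion of Eichler and Didelez (2007) is complete for identification at all horizons. Their front–door criterion is false as stated. It becomes true under a constant–copula assumption, for which we also find the exact horizon. These results follow from necessary and sufficient criteria for atomic interventions at finitely many times.

## 1 INTRODUCTION

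A Granger–causal graph has one node for each component of a time series and does not record lags. Eichler and Didelez (2007), henceforth ED, gave two conditions on such a graph for identifying the effect of an intervention in $X_a(t)$ on $X_b(t+h)$: a back–door criterion (their Theorem 4.11) and a front–door criterion (their Theorem 4.13). Neither involves the horizon $h$. It is natural to ask how much more a better criterion could identify.

We show that it can gain at most one lag. We work with stationary models of arbitrary finite order whose transition densities are bounded above and away from zero. There is a number $e(a)$, read off the graph, such that covariate adjustment identifies the effect for $h<e(a)$ and nothing identifies it for $h>e(a)$. We also decide the case $h=e(a)$. The failure is typical: for all large orders, an open dense set of models admit a second model, of possibly higher order and latent dimension, with the same observed law and a different effect.

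ED illustrate their front–door criterion at $h=2$. This is exactly the extra lag, and in the same graph the criterion fails at $h=3$. We show that it is valid at all horizons if contemporaneous dependence has a constant copula, in the sense of Definition 2.1, and we find the exact horizon under that assumption too. Both horizons come from complete criteria for atomic interventions at finitely many times, a problem raised by ED and given sufficient conditions by Eichler and Didelez (2010).

For finite acyclic graphs, identifiability was characterised by Tian and Pearl (2002), Shpitser and Pearl (2006) and Huang and Valtorta (2006). Our general criterion has the form of Tian and Pearl's condition that a treatment is not confounded with one of its children, and we use their factorisation. The counterexamples of that theory are specially chosen pairs of models and need not be stationary. Jahn et al. (2025) apply it to time series with known lags, a starting time, and mechanisms that may change over time. Assaad (2024) gives sufficient front–door conditions for summary graphs. He shows that ED's criterion does not extend to instantaneous effects with hidden confounding within a series; our counterexample has neither. Recovering noise from a monotone mechanism is the control function idea (Imbens and Newey, 2009; see also Nasr-Esfahany et al., 2023).

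Section 2 fixes the models and gives the counterexample. Section 3 proves the criteria for sequential interventions, with the lower bound in Section 3.3. Section 4 derives the horizons and returns to the two criteria of ED.

## 2 PRELIMINARIES

Let $G=(V,E)$ be a mixed graph with directed and dashed edges. We use the path terminology of ED, Section 4.2; in particular, paths in $G$ may repeat nodes. The nodes are split into observed nodes $O$ and latent nodes $L$, and $\overline X_A(t)$ is the history of $X_A$ up to time $t$.

The graph never restricts how a component depends on its own past, so we let $\mathrm{pa}(v)$ contain $v$ as well as its parents. A node $v$ is *exposed* if $\mathrm{pa}(v)\cap L\neq\emptyset$ and *clean* otherwise. The *classes* of $G$ are its connected components when only dashed edges and directed edges with a latent tail are kept.

A *point* is a pair $(v,s)\in V\times\mathbb Z$. It carries the variable $X_{(v,s)}=X_v(s)$ and is called observed, latent, clean or exposed if $v$ is. There is an *arrow* $(u,r)\to(v,s)$ whenever $u\in\mathrm{pa}(v)$ and $r<s$. For a set $A$ of points, $A_s=\{v:(v,s)\in A\}$.

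### 2.1 MODELS

Observed components take values in $[0,1]$, and latent ones in unit cubes of any finite dimension.

**Definition 2.1 (Models)** The set $\mathcal M(G)$ consists of the stationary processes with a transition density $p(x\mid\text{past})$ of some finite order, bounded above and away from zero, whose marginals $p_B$, $B\subseteq V$, satisfy:

(M1) $p_B$ depends on the past only through the components in $\mathrm{pa}(B)$;

(M2) $p_{A\cup B}=p_Ap_B$ if $A$ and $B$ are disjoint and not joined by a dashed edge.

For clean $v$, let $F_v$ be the distribution function of $p_v$ and put $U_v(t)=F_v(X_v(t)\mid\text{past})$. The *constant–copula* models $\mathcal C(G)\subseteq\mathcal M(G)$ also satisfy:

(M3) for every $B$, if $X_v(t)$ is replaced by $U_v(t)$ for all clean $v\in B$, the conditional law of $X_B(t)$ depends on the past only through the sets $\mathrm{pa}(v)$ with $v\in B$ exposed.

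**Remark 2.2 (Constant copula)** Suppose that $X_v(t)=f_v(\overline X_{\mathrm{pa}(v)}(t-1),\varepsilon_v(t))$, where the vectors $\varepsilon(t)$ are identically distributed and independent of the past. Then (M3) holds if, for each clean $v$, the noise $\varepsilon_v$ is scalar and $f_v$ is strictly increasing in it. Additive noise is a special case. Models of this kind are studied by Chen and Fan (2006).

The bounds on $p$ make every model uniformly ergodic, hence mixing. Part (i) of the next lemma shows that our models meet the remaining hypothesis of ED, so that our negative results apply in their setting. Eichler (2012) proves an analogue for a different type of undirected edge.

**Lemma 2.3** *Every model in $\mathcal M(G)$ has the following properties.*

(i) *It satisfies the global Granger–causal Markov property of ED, Definition 4.6.*

(ii) *Given $\overline X_O(t)$, the histories $\overline X_{T\cap L}(t)$ of the different classes $T$ are independent.*

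**Proof:** Let $m$ be the order, and start the chain at time $-N$ from a fixed history. Given the path of a subprocess $X_S$ on $[-N,t]$, the other coordinates form an inhomogeneous Markov chain. Its transitions between consecutive stretches of $m$ times satisfy Doeblin's condition, with a constant depending only on $m$ and the bounds on $p$. Hence the starting history changes the conditional law of any fixed finite set of variables by $O(\rho^N)$, $\rho<1$, uniformly in the path (cf. Cappé et al., 2005, Section 4.3). The stationary conditional law given $\overline X_S(t)$ is a mixture over starting histories, so it is the limit of these laws. It therefore suffices to prove the independences for the started chain.

Its density is $\prod_T\prod_sp_T$, and the factors of $T$ involve no latent variable outside $T$. This gives (ii).

For (i), form the acyclic mixed graph on the points from time $-N$ on, with the arrows above and a bidirected edge between $(u,s)$ and $(v,s)$ for each dashed edge. By (M1) and (M2), the density of a finite ancestral set is a product of factors, each involving one bidirected component and its parents. So $m$–separation implies conditional independence, by its equivalence with separation in the augmented ancestral subgraph (Richardson, 2003).

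Now take an $m$–connecting walk of one of two kinds:

- from $A$ at a time $\le t$ to $B$ at time $t+1$, given $B\cup C$ up to time $t$;
- from $A$ to $B$, both at time $t+1$, given $A\cup B\cup C$ up to time $t$.

No intermediate point lies after $t$, since a latest such point would be an unconditioned collider. So, unless the walk is a single dashed edge, an arrow enters each endpoint at time $t+1$.

Forget the times and contract all steps within a component. No such step occurs in a conditioned component, where its tail would block the walk. A stretch within an unconditioned component has no collider and becomes a non–collider or an endpoint. We obtain an $m$–connecting $B$–pointing path in $G$ in the first case, and a dashed edge or an $m$–connecting bi–pointing path in the second. These are what the hypotheses in ED's definition exclude. ∎

### 2.2 INTERVENTIONS

Let $I$ be a finite set of observed points and let $y=(b,h)\notin I$ be observed. The intervention $X_I=x^*$ fixes the variables in $I$ and, at each time $s$, draws the others from $p_{V\setminus I_s}$. This is the regime described by Assumption 2.3 of ED.

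**Definition 2.4 (Identifiability)** Two models are *twins* if they give $X_O$ the same stationary law. The effect of $I$ on $y$ is *identified* in a set of models if any twins in that set give $X_y$ the same post–intervention law for Lebesgue–almost every $x^*$.

**Example 2.5** Let $G$ have the edges $3\to2\to1$ and $3$ --- $z\to1$, with $z$ latent. ED verify their front–door conditions for this graph in their Example 4.14. Let $\zeta',\zeta''$ be fair signs and $\eta_1,\dots,\eta_4$ signs with mean $\theta\in(0,1)$, all independent and drawn afresh at each time. The treatment $X_3=(X_3',X_3'')$ has four values. In both of the following models, $X_2(t)=X_3'(t-1)\eta_2(t)$.

In the first model,
$$\begin{aligned}X_3(t)&=\big(X_3''(t-1)\zeta'(t),\ \zeta''(t)\big),\qquad Z(t)=\zeta'(t)\eta_3(t)\eta_4(t),\\ X_1(t)&=X_2(t-1)Z(t-2)\eta_1(t).\end{aligned}$$
In the second, $Z=(Z',Z'')$ and
$$\begin{aligned}X_3(t)&=\big(\zeta'(t),\ \zeta''(t)\big),\qquad Z(t)=\big(\zeta'(t)\eta_3(t),\ \zeta''(t)\eta_4(t)\big),\\ X_1(t)&=X_2(t-1)Z'(t-2)Z''(t-3)\eta_1(t).\end{aligned}$$

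Both have positive transition probabilities and satisfy (M1) and (M2). In both, $X_3$ is an independent uniform sequence and
$$X_1(t)=X_2(t-1)X_3'(t-2)X_3''(t-3)\eta(t),$$
where the $\eta(t)$ are independent signs with mean $\theta^3$, independent of $X_2$ and $X_3$. So the models are twins.

Now set $X_3(0)=(x',x'')$. Up to a product of four independent $\eta$'s, $X_1(3)$ equals $x''$ in the first model and $\zeta''(0)$ in the second. The average causal effects are
$$\theta^4x''\qquad\text{and}\qquad0 .$$
To obtain members of $\mathcal M(G)$, represent the $j$th of $n$ possible values by an independent uniform draw from $[(j-1)/n,j/n)$. Thus Theorem 4.13 of ED fails at $h=3$.

## 3 IDENTIFICATION OF SEQUENTIAL EFFECTS

The subprocess $X_{\mathrm{an}(b)}$ is a model for the subgraph induced on $\mathrm{an}(b)$, and it determines the effect on $y$. From now on, classes are those of this subgraph.

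### 3.1 OBSTRUCTIONS

Let $D$ be the set of points from which $y$ can be reached along arrows without meeting $I$. Thus $y\in D$ and $D\cap I=\emptyset$. Two points are *linked* if they are simultaneous and their nodes are joined by a dashed edge, or if they are joined by an arrow with a latent tail. The connected components of $D$ under links are called *blocks*.

**Definition 3.1 (Obstruction)** An *obstruction* is a sequence of arrows $\alpha\to w_1\to\dots\to w_k$, $k\ge1$, such that $\alpha\in I$, the points $w_1,\dots,w_k$ lie in one block, and $\alpha$ is linked to some point of that block. It is *exposed* if $w_k$ is exposed.

Fix a time $t_0$ more than $|V|$ steps before all of $I\cup\{y\}$. All points of $\mathrm{an}(b)$ up to time $t_0$ then lie in $D$.

**Lemma 3.2** *For each class $T$ containing a latent node, one block $\Delta_T$ contains all points of $T$ up to time $t_0$ and all exposed points of $D$ in $T$. Every other block consists of clean points at a single time.*

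**Proof:** Consider times up to $t_0$. The points of a latent node are all linked to each other. If $u$ and $v$ are joined by a dashed edge or an edge with a latent tail, every point of $u$ is therefore connected to some point of $v$, and conversely. Hence all points of $T$ up to $t_0$ are connected. An exposed point of $D$ is linked to the early points of a latent node in its class. The remaining blocks have no exposed point, so all their links are dashed. ∎

### 3.2 SUFFICIENCY

**Theorem 3.3 (Identification)**

(i) *If there is no obstruction, the effect of $I$ on $y$ is identified in $\mathcal M(G)$.*

(ii) *If there is no exposed obstruction, it is identified in $\mathcal C(G)$.*

**Proof:** We may assume $V=\mathrm{an}(b)$. Products over $s$ range over $t_0<s\le h$. Every arrow into $D$ starts in $D\cup I$. So, given $\overline X_V(t_0)$, the later variables of $D$ have post–intervention density $\prod_\Delta\prod_sp_{\Delta_s}$, where $\Delta$ runs over the blocks and $X_I=x^*$ is substituted. By Lemma 2.3(ii), the density of the observed ones given $\overline X_O(t_0)$ is $\prod_\Delta Q_\Delta$, with
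$$Q_\Delta=\mathbb E\Big[\int\prod_sp_{\Delta_s}\ \Big|\ \overline X_O(t_0)\Big].\tag{1}$$
The integral is over the latent variables of $\Delta$ after $t_0$.

We show that the observed law determines each $Q_\Delta$ almost everywhere. For a block of clean points at one time, $Q_\Delta$ is a conditional density of observed variables given the observed past. So let $\Delta=\Delta_T$.

In case (i) put $\Delta^+=\Delta$. In case (ii) let $\Delta^+$ consist of the points of $\Delta$ from which an exposed point can be reached by zero or more arrows within $\Delta$. The points $w\in\Delta\setminus\Delta^+$ are clean, so $p_w$ and $F_w$ are determined by the observed law. Replace $X_w$ by $U_w$ at these points, call the resulting variables $\tilde X$, and let $q_s$ be the conditional density of $\tilde X_{\Delta_s}(s)$ given the past.

Define $\tilde Q$ by (1) with $q_s$ in place of $p_{\Delta_s}$. Then $Q_\Delta$ is obtained from $\tilde Q$ by substituting $u_w=F_w(x_w\mid\text{past})$ and multiplying by the densities $p_w$. This triangular substitution preserves null sets, so it suffices to determine $\tilde Q$.

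Let $R$ be the set of points after $t_0$ and outside $\Delta$ that have an arrow into $\Delta^+$. By (M1) in case (i) and (M3) in case (ii), $q_s$ depends on the past only through points with an arrow into $\Delta^+$. These lie in $\Delta^+$, in $R$, or at times up to $t_0$.

No point of $R$ is linked to $\Delta$. For points of $D$ this is the definition of a block, and for points of $I$ it is the hypothesis. Hence the points of $R$ are observed and have no latent parent in $T$, and no dashed edge joins $R_s$ to $\Delta_s$.

Let $\pi_s$ be the observational density of $X_{R_s}(s)$ given $\overline X_O(s-1)$. Given the full past, $(\tilde X_{\Delta_s}(s),X_{R_s}(s))$ has density $q_sp_{R_s}$, by (M2). The first factor involves latent variables only from $T$, and the second involves none from $T$. By Lemma 2.3(ii), the density given $\overline X_{O\cup T}(s-1)$ is therefore $q_s\pi_s$.

Let $\varphi$ be a bounded function of $X_R$ and the observed variables $\tilde X_w$, $w\in\Delta$, after $t_0$. Conditioning successively from $s=h$ backwards gives
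$$\mathbb E\Big[\varphi\prod_s\pi_s^{-1}\ \Big|\ \overline X_O(t_0)\Big]=\int\varphi\,\tilde Q ,$$
where $\pi_s$ is evaluated at the data and the integral is over all arguments of $\varphi$. The left side depends only on the observed law. ∎

### 3.3 THE LOWER BOUND

We now attach hidden signs to a given model so that its stationary law stays exactly the same while its response to the intervention changes. The signs cancel along a tree, as in the parity constructions of Shpitser and Pearl (2006). Products of small perturbations coupled by hidden variables also appear in Evans (2018). Here stationarity requires one copy of the construction for every time shift, and the overlapping copies must not interfere.

Fix an obstruction $\alpha\to w_1\to\dots\to w_k$ with block $\Delta$, and a point $w_0\in\Delta$ linked to $\alpha$. Since $\alpha$ is observed, $w_0$ is not later than $\alpha$, so $w_0\ne w_1$. We make the following choices.

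- Each $u\in D\setminus\{y\}$ gets a *successor* $u^+\in D$ with $u\to u^+$, where $w_i^+=w_{i+1}$ for $1\le i<k$. We put $\alpha^+=w_1$.
- $W\subseteq\Delta$ is finite, connected under links, and contains $w_0,\dots,w_k$ and the successor of each of its latent points. This is possible because a latent point is linked to its successor.
- $\Gamma$ consists of $\alpha$, $W$ and all their iterated successors. It is a finite tree with root $y$, in which $\alpha$ is a leaf.
- $J_u\subset[0,1]$, $u\in\Gamma$, are disjoint half–open intervals of length $3\ell$, with lower, middle and upper thirds $J_u^0,J_u^1,J_u^2$. For a latent point they refer to the first coordinate.

For $u\in\Gamma$ put
$$\xi_u=1\{X_u\in J_u^2\},\qquad g_u=\prod_{u'\in\Gamma:\ u'^+=u}\xi_{u'} .$$
Let $\nu$ be the intervention that draws $X_\alpha$ uniformly from $J_\alpha^2$ and, independently, each other variable of $I$ uniformly from $J_\alpha^0$. Twins that differ under $\nu$ differ for a set of values $x^*$ of positive measure.

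A family $\kappa=(\kappa_w)_{w\in W}$ is *admissible* if each $\kappa_w$ is a bounded function of $x_w$ and of finitely many variables with arrows into $w$, and
$$\int\kappa_w\,dx_w=0,\qquad\prod_{w\in W}\kappa_w=0\ \text{ whenever }x_\alpha\in J_\alpha^0.\tag{2}$$
We also put $\kappa_\alpha=\ell^{-1}1_{J_\alpha^0}$.

For a model $P$, let $P_\nu$ be its law under $\nu$. Let $\Lambda(P,\kappa)$ be the signed measure obtained from $P_\nu$ by replacing each transition density $p_{V\setminus I_s}$ by $p_{V\setminus(I_s\cup W_s)}$ times the functions $\kappa_w$ of the points of $W$ at time $s$.

**Lemma 3.4 (Hidden signs)** *Let $P\in\mathcal M(G)$ and let $\kappa$ be admissible. For every small $\varepsilon>0$ there is a model $P'\in\mathcal M(G)$, with extra latent coordinates, in which the original coordinates have stationary law $P$ and have law*
$$P_\nu+\varepsilon^{|W|+1}\Lambda(P,\kappa)\tag{3}$$
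*under $\nu$. If $P\in\mathcal C(G)$ and $\kappa_u=\phi_u(F_u)\,p_u$ with a fixed function $\phi_u$ for every clean $u\in W\cup\{\alpha\}$, then $P'\in\mathcal C(G)$.*

**Proof:** *Construction.* Take a spanning tree of links on $W$ and add the link $\{\alpha,w_0\}$. Give these links independent fair signs, the last one being $\omega$. For $w\in W$ let $c_w$ be the product of the signs at $w$, with $\omega$ replaced by $\omega+\varepsilon$.

For $u\in W\cup\{\alpha\}$, let $K_u$ act on the transition density at the time of $u$ by integrating out $x_u$ and multiplying by $\kappa_u$. Put
$$A_w=\mathrm{Id}+\varepsilon c_wK_w\quad(w\in W),\qquad A_\alpha=\mathrm{Id}+\varepsilon\omega(K_\alpha-\mathrm{Id}).$$
Each $A_u$ preserves the joint marginal of the other components, and operators on different components commute. Averaging over the signs gives $\mathbb EA_u=\mathrm{Id}$, since $|W|\ge2$, and
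$$\mathbb E\big[(\omega+\varepsilon)A_\alpha\big]=\varepsilon K_\alpha.\tag{4}$$

Make a copy of these operators, with independent signs, for every time shift $\tau\in\mathbb Z$. The sign of a link with a latent tail is stored at that tail as an extra uniform coordinate, whose two halves encode $\pm1$. The sign of a dashed link is drawn at its time and is not recorded.

To define $p'$, apply to $p$ the $|W|+1$ operators that fall at the current time, with the copy of $A_\alpha$ last, and average over the unrecorded signs. This is a time–homogeneous transition density of finite order. For small $\varepsilon$ it is bounded above and away from zero.

*Markov properties.* The marginal $p'_B$ arises from $p_B$ by applying only the operators on components in $B$. Their dependence on the past, including stored signs, is through $\mathrm{pa}(B)$. This gives (M1). If no dashed edge joins the disjoint sets $A$ and $B$, their operators use disjoint sets of current signs, which gives (M2).

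Under the additional hypothesis, $K_u$ at a clean point replaces the law of $U_u$ by the fixed function $\phi_u$. A clean point has only dashed links. So, on the scale of $U_u$, its operators do not depend on the past. They belong to different copies and each averages to the identity, so $F_u$ is unchanged. Operators at an exposed node $v$ depend only on the past of $\mathrm{pa}(v)$. Hence (M3) is preserved.

*The two laws.* Activate only the copies with $|\tau|\le n$, and let the process follow $P$ before them. Its transition density is $p'$ on $[-n+O(1),\,n-O(1)]$. By uniform ergodicity its finite–dimensional laws converge to those of $P'$, with or without the intervention. So it suffices to compute the effect of switching off one of finitely many active copies.

Consider the joint density of the original coordinates, given the earlier past, on a time interval containing all active copies. It is linear in each operator. Expand the operators $A_w$ of the chosen copy, and average over its signs. The term that selects $K_w$ exactly for $w\in W'$ vanishes unless $W'=\emptyset$ or $W'=W$, since otherwise some tree link has exactly one end in $W'$.

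The term $W'=\emptyset$ is the density with the copy switched off. By (4), the remainder is $\varepsilon^{|W|+1}$ times the expression in which every $A_u$ of the copy is replaced by $K_u$.

For $w\in W$, a later operator on the same coordinate only multiplies $K_w$ by a constant, because $\kappa_w$ integrates to zero. Also, $K_\alpha$ acts last on its coordinate. So the remainder contains the shifted factor $\kappa_\alpha\prod_W\kappa_w$, which is zero by (2). Switching off all copies shows that the stationary law of the original coordinates is $P$.

The intervention acts by a further, final operator at each point of $I$, which integrates out that coordinate and multiplies by its density under $\nu$. If the shifted set $W$ meets $I$, this annihilates the remainder. Otherwise the remainder still contains the shifted product $\prod_W\kappa_w$. For $\tau\ne0$, the variable at the shifted point $\alpha$ is confined to $J_\alpha^0$, by $\nu$ if that point is in $I$ and by $K_\alpha$ if it is not. The remainder again vanishes.

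Thus all copies with $\tau\neq0$ can be switched off. The remainder of the last copy is $\varepsilon^{|W|+1}\Lambda(P,\kappa)$. ∎

To see that the change in (3) can reach $y$, we use a test model $P^\circ$. Its components are independent given the past. The density of $X_v(s)$ is $1$, with the following exception. Let $u\in\Gamma\setminus\{\alpha\}$ be a point of the node $v$, and shift $g_u$ so that $u$ falls at time $s$. If the shifted $g_u$ equals $1$, the density on $J_u^0,J_u^1,J_u^2$ is $\frac12,\frac12,2$. Every $J_u$ keeps mass $3\ell$, and $P^\circ\in\mathcal C(G)$.

**Lemma 3.5** *If $\kappa$ is admissible and $\int_{J_w^2}\kappa_w\,dx_w=g_w$ for all $w\in W$, then $\Lambda(P^\circ,\kappa)\{\xi_y=1\}>0$.*

**Proof:** Integrate backwards in time. The signed law of $(\xi_u)_{u\in\Gamma}$ has $\xi_\alpha=1$ and is a product of one factor for each other point. For $u\notin W$ the factor gives the values $1$ and $0$ the masses $\ell(1+g_u)$ and $1-\ell(1+g_u)$. For $u\in W$ the masses are $g_u$ and $-g_u$.

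For the subtree with root $u$, let $z_u$ be the total mass and $\mu_u$ the mass of $\{\xi_u=1\}$. Then $z_u=0$ if the subtree meets $W$, and $z_u=1$ otherwise. We have $\mu_\alpha=1$ and, with products over the points $u'$ whose successor is $u$,
$$\mu_u=\prod\mu_{u'}\quad(u\in W),\qquad\mu_u=\ell\Big(\prod z_{u'}+\prod\mu_{u'}\Big)\quad(u\notin W\cup\{\alpha\}).$$
By induction every $\mu_u$ is positive. ∎

**Theorem 3.6 (Lower bound)** *Both conditions of Theorem 3.3 are necessary. Moreover, if there is an obstruction, the following hold.*

(a) *Every model in $\mathcal M(G)$ has a twin in $\mathcal M(G)$ with a different post–intervention joint law of finitely many observed variables in $D$.*

(b) *Fix the latent dimensions and a sufficiently large $m$, and give the models of order at most $m$ the uniform norm on transition densities. Those with a twin in $\mathcal M(G)$ that has a different post–intervention law of $X_y$ contain an open dense set.*

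**Proof:** Given an obstruction, take
$$\kappa_w=\ell^{-1}g_w\big(1_{J_w^2}-1_{J_w^0}\big).\tag{5}$$
This family is admissible because $g_{w_1}$ contains the factor $\xi_\alpha$. Lemmas 3.4 and 3.5 show that the effect is not identified in $\mathcal M(G)$.

For (a), consider the event that $\xi_u=1$ for all observed $u\in\Gamma\setminus\{\alpha\}$. If $\prod_W\kappa_w\ne0$, then $\xi_w=1$ for every latent $w\in W$, since $w^+\in W$. So the product is nonnegative on this event, and it is positive when all $\xi_u=1$. As $p$ is positive, $\Lambda(P,\kappa)$ gives the event positive mass for every $P$.

For (b), let $m$ be at least the order of $P^\circ$ and put $\gamma(P)=\Lambda(P,\kappa)\{\xi_y=1\}$. By (3) it suffices to show that $\{\gamma\neq0\}$ is open and dense. By Doeblin's condition, $1$ is a simple isolated eigenvalue of the transition operator. The stationary law therefore depends continuously on $p$, and analytically along polynomial families (Kato, 1966, Chapters IV and VII). Continuity gives openness.

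Define $P_\lambda$ by drawing each step from $p$ and then, independently for each component and with probability $\lambda$, redrawing that component as in $P^\circ$. This preserves (M1), (M2) and boundedness above and away from zero, and the density is a polynomial in $\lambda$. So $\gamma(P_\lambda)$ is analytic on $[0,1]$. It is positive at $\lambda=1$ and hence has finitely many zeros. Since $P_0=P$, density follows.

Finally, suppose that there is an exposed obstruction. Shorten it so that $w_1,\dots,w_{k-1}$ are clean and $w_k$ is exposed. Take $P=P^\circ$, keep (5) for exposed $w$, and for clean $w$ put
$$\kappa_w=\phi_w(F_w)\,p_w,\qquad\phi_w=\ell^{-1}\big(1_{J_w^1}-1_{J_w^0}\big).$$
If $\alpha$ is clean, $\kappa_\alpha$ also has the form required in Lemma 3.4, because $F_\alpha$ is the identity on $J_\alpha$.

Let $w\in W$ be clean. If $g_w=0$, then $F_w^{-1}$ is the identity on $J_w$. If $g_w=1$, it maps $J_w^0$ onto $J_w^0\cup J_w^1$ and $J_w^1$ into $J_w^2$. Hence $\int\kappa_w=0$ and $\int_{J_w^2}\kappa_w=g_w$. Moreover, $\kappa_w\ne0$ and $g_w=0$ together imply $\xi_w=0$.

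Suppose that $x_\alpha\in J_\alpha^0$ and no $\kappa_w$ vanishes. Then $g_{w_1}=0$, and the last implication gives successively $g_{w_2}=\dots=g_{w_k}=0$. By (5), $\kappa_{w_k}=0$, a contradiction. So $\kappa$ is admissible, and Lemmas 3.4 and 3.5 give twins in $\mathcal C(G)$ with different effects on $y$. ∎

**Example 2.5 ctd.** Intervene in $X_3$ at times $0,\dots,n-1$. The class of node $3$ is $T=\{3,z,1\}$. An arrow from $I$ into $\Delta_T$ must end at a point $(3,s)$ with $n\le s\le h-2$, and any such point yields an obstruction. So the effect on $X_1(h)$ is identified in $\mathcal M(G)$ exactly when $h\le n+1$. As node $3$ is clean, it is identified in $\mathcal C(G)$ for every $h$.

## 4 GRAPHICAL CRITERIA

We return to the question of ED. Let $I=\{(a,0)\}$, $h\ge1$ and $a\in\mathrm{an}(b)$; if $a\notin\mathrm{an}(b)$ there is no effect. Let $T$ be the class of $a$.

### 4.1 THE HORIZON

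For $v\in\mathrm{an}(b)$, let $d(v)$ be the length of a shortest directed path from $v$ to $b$. Let $e(v)$ be the least $r$ such that a dashed path, possibly of length zero, leads from $v$ to an exposed node within $\{u:d(u)\le r\}$. Minima over empty sets are infinite. Put
$$h_{\mathcal M}=\max\Big\{e(a),\ 1+\min\{e(c):c\in T,\ a\in\mathrm{pa}(c)\}\Big\},$$
$$h_{\mathcal C}=\min\ \max_{0\le i\le k}\big(i+e(v_i)\big).$$
The minimum in $h_{\mathcal C}$ is over sequences $a=v_0,v_1,\dots,v_k$ in $T$ with $k\ge1$, $v_{i-1}\in\mathrm{pa}(v_i)$ and $v_k$ exposed.

**Theorem 4.1 (Identification horizon)** *The effect of $X_a(0)$ on $X_b(h)$ is identified in $\mathcal M(G)$ if and only if $h<h_{\mathcal M}$, and in $\mathcal C(G)$ if and only if $h<h_{\mathcal C}$. For $h<e(a)$ it is identified in $\mathcal M(G)$ by covariate adjustment, and*
$$e(a)\le h_{\mathcal M}\le e(a)+1.\tag{6}$$

**Proof:** The block of an obstruction contains points at two different times, and links stay within classes. By Lemma 3.2 the block must be $\Delta_T$. If $T$ has no latent node, there is no obstruction and both horizons are infinite. Suppose then that it has one.

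A point $(v,s)\neq(a,0)$ with $s\ge0$ lies in $D$ exactly when $d(v)\le h-s$. For $v\in T$, it lies in $\Delta_T$ exactly when dashed links within $D$ join it to an exposed point. For $s\ge1$ this means $e(v)\le h-s$.

If $(a,0)$ has an arrow into $D$, then $d(a)\le h$. In that case $(a,0)$ is linked to $\Delta_T$ exactly when $a$ is exposed or has a dashed neighbour $u$ with $(u,0)\in\Delta_T$, that is, when $e(a)\le h$.

An obstruction $(a,0)\to(v_1,s_1)\to\dots\to(v_k,s_k)$ has $s_i\ge i$, and it remains one if each $s_i$ is lowered to $i$. So an obstruction through nodes $v_1,\dots,v_k\in T$ with $v_{i-1}\in\mathrm{pa}(v_i)$ exists exactly when $h\ge\max_{0\le i\le k}(i+e(v_i))$. If $v_k$ need not be exposed, we may take $k=1$. Theorems 3.3 and 3.6 now give both horizons, and the choice $c=a$ gives (6).

Let $h<e(a)$. If $h<d(a)$, the intervention has no effect. Otherwise put $B=\{v:d(v)\le h\}$, and let $N$ be the dashed component of $a$ in $B$. All its nodes are clean, so
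$$H=\big(X_{N\setminus\{a\}}(0),\ \overline X_{\mathrm{pa}(N)}(-1)\big)$$
is observed. In both regimes, the law of $X_b(h)$ given $\overline X_V(0)$ is the same function of $X_B(0)$ and $\overline X_V(-1)$. By (M1) and (M2), $X_a(0)$ is observationally independent of $(X_{B\setminus\{a\}}(0),\overline X_V(-1))$ given $H$, and the intervention leaves the law of that pair unchanged. Hence, for bounded $f$ and almost every $x^*$,
$$\mathbb E_{x^*}f(X_b(h))=\mathbb E\,\mathbb E\big[f(X_b(h))\mid X_a(0)=x^*,\,H\big],$$
where the expectations on the right are observational. ∎

**Example 4.2** Both values in (6) occur. For $a\to b$ and $a\leftarrow z\to b$ with $z$ latent, $h_{\mathcal M}=e(a)=1$. In Example 2.5, $e(3)=2$ and $h_{\mathcal M}=3$, while $h_{\mathcal C}=\infty$.

### 4.2 BACK–DOOR CRITERION

The back–door condition of ED for a set $S\ni a,b$ requires $S$ to $m$–block all $\mathrm{an}(b)$–pointing back–door paths between $a$ and $\mathrm{an}(b)$.

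**Lemma 4.3** *Let $v,b\in S\subseteq O$ with $v\in\mathrm{an}(b)$ and $e(v)<\infty$. Then some $\mathrm{an}(b)$–pointing back–door path from $v$ is $m$–connecting given $S$.*

**Proof:** Follow a dashed path in $\mathrm{an}(b)$ from $v$ towards an exposed node, and stop at the first node $u$ with $\mathrm{pa}(u)\not\subseteq S$. If $u\notin S$, then $u\ne v,b$, and we append an edge $u\to w$ with $w\in\mathrm{an}(b)$. Otherwise we append $u\leftarrow z\to u$ with $z\notin S$. All colliders of the resulting path lie in $S$, and its one non–collider does not. ∎

**Corollary 4.4 (Completeness)** *For $a\in\mathrm{an}(b)$ the following are equivalent.*

1. *The effect is identified in $\mathcal M(G)$ at all horizons.*
2. *It is identified in $\mathcal M(G)$ at the single horizon $h=|V|$.*
3. *$e(a)=\infty$.*
4. *The back–door condition of ED holds for some $S\subseteq O$.*

**Proof:** A finite $e(a)$ is at most $|V|-1$, so Theorem 4.1 makes the first three statements equivalent. By Lemma 4.3, the fourth implies the third.

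Let $e(a)=\infty$, let $N$ be the dashed component of $a$ in $\mathrm{an}(b)$, and put $S=\mathrm{pa}(N)\cup\{b\}\subseteq O\cap\mathrm{an}(b)$. Suppose that an $\mathrm{an}(b)$–pointing back–door path from $a$ is $m$–connecting. It begins with a possibly empty dashed stretch ending at a node $u$, followed by a directed edge. The colliders on this stretch lie in $S$, hence in $N$.

If the directed edge is $u\leftarrow w$, then $u\in N$, so $w$ is a non–collider in $S$ and the path is blocked. If it is $u\to w$, then $u$ is a non–collider, so $u\notin N$ and therefore $u\notin\mathrm{an}(b)$. No descendant of $u$ is in $S$. The path then has no further collider and never returns to $\mathrm{an}(b)$. Both cases are contradictions. ∎

### 4.3 FRONT–DOOR CRITERION

Let $a\neq b$ and $C=O\setminus\{a,b\}$. The front–door conditions of ED, with $S=O$, are:

1. every directed path from $a$ to $b$ meets $C$;
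2. $O$ $m$–blocks all $\mathrm{an}(C)$–pointing back–door paths between $a$ and $\mathrm{an}(C)$;
3. $O$ $m$–blocks all $\mathrm{an}(b)$–pointing back–door paths between $C$ and $\mathrm{an}(b)$.

By Corollary 4.4, these conditions give identification in $\mathcal M(G)$ at all horizons only when the back–door criterion already does. A constant copula restores the criterion.

**Corollary 4.5 (Front–door criterion)** *Under conditions 1–3, the effect is identified in $\mathcal C(G)$ at all horizons.*

**Proof:** Suppose that $h_{\mathcal C}<\infty$, witnessed by $a=v_0,\dots,v_k$. Then $T$ contains an exposed node. Both ends of an edge with a latent tail are exposed, so every node of $T$ is joined to an exposed node by a dashed path. Thus $e$ is finite on $T$. By Lemma 4.3 and condition 3, $T\cap C=\emptyset$.

Condition 1 gives $a\in\mathrm{an}(C)$. Condition 2 then excludes a path $a\leftarrow z\to a$ with $z$ latent, so $a$ is clean. Hence $b$ is the only possible exposed observed node in $T$.

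If $v_k$ is latent, continue along a directed path towards $b$ up to the first observed node. This stays in $T$ and ends at an exposed node. In either case we obtain a directed path from $a$ to $b$ within $T$. It avoids $C$, contrary to condition 1. ∎

**Example 4.6** Add a latent node $z'$ and the edge $z'\to2$ to the graph of Example 2.5. Neither criterion of ED applies. But $T$ is still $\{3,z,1\}$, so $h_{\mathcal C}=\infty$ and the effect is identified in $\mathcal C(G)$ at all horizons.

## 5 CONCLUSION

A Granger–causal graph lets every treatment influence its own future values. Once $X_a(0)$ is confounded with the outcome, $X_a(1)$ is confounded in the same way one horizon later, and the effect passing from the first to the second is no longer determined. This is why at most one lag can be gained over adjustment. A constant copula allows more because the noise of a clean component can be recovered, and its dependence on the latent noise is unaffected by the intervention. The linear calculation in Example 4.14 of ED is not contradicted by our results.

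The failures of identification hold in any larger family of models, including that of ED. Our identification results are proved for bounded transition densities, which excludes Gaussian autoregressions, although these have the structure of Remark 2.2. The twins of Theorem 3.6 may have higher order and latent dimension than the given model, so prior bounds on these, or knowledge that some components have no memory, may allow more to be identified. We have not treated conditional strategies.

## References

Assaad, C. K. (2024). Towards identifiability of micro total effects in summary causal graphs with latent confounding: extension of the front-door criterion. arXiv:2406.05805.

Cappé, O., Moulines, E. and Rydén, T. (2005). *Inference in Hidden Markov Models*. Springer.

Chen, X. and Fan, Y. (2006). Estimation and model selection of semiparametric copula-based multivariate dynamic models under copula misspecification. *Journal of Econometrics* 135, 125–154.

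Eichler, M. (2012). Graphical modelling of multivariate time series. *Probability Theory and Related Fields* 153, 233–268.

Eichler, M. and Didelez, V. (2007). Causal reasoning in graphical time series models. *Proceedings of UAI*, 109–116. arXiv:1206.5246.

Eichler, M. and Didelez, V. (2010). On Granger causality and the effect of interventions in time series. *Lifetime Data Analysis* 16, 3–32.

Evans, R. J. (2018). Margins of discrete Bayesian networks. *Annals of Statistics* 46, 2623–2656.

Huang, Y. and Valtorta, M. (2006). Pearl's calculus of intervention is complete. *Proceedings of UAI*, 217–224.

Imbens, G. W. and Newey, W. K. (2009). Identification and estimation of triangular simultaneous equations models without additivity. *Econometrica* 77, 1481–1512.

Jahn, E., Karnik, K. and Schulman, L. J. (2025). Causal identification in time series models. arXiv:2504.20172.

Kato, T. (1966). *Perturbation Theory for Linear Operators*. Springer.

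Nasr-Esfahany, A., Alizadeh, M. and Shah, D. (2023). Counterfactual identifiability of bijective causal models. *Proceedings of ICML*. arXiv:2302.02228.

Richardson, T. (2003). Markov properties for acyclic directed mixed graphs. *Scandinavian Journal of Statistics* 30, 145–157.

Shpitser, I. and Pearl, J. (2006). Identification of joint interventional distributions in recursive semi-Markovian causal models. *Proceedings of AAAI*, 1219–1226.

Tian, J. and Pearl, J. (2002). A general identification condition for causal effects. *Proceedings of AAAI*, 567–573.
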